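# A Reflection Proof of the Hwang–Casella Theorem on Minimax Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the usual confidence sphere, of radius $c$, for a $p$-variate normal mean with identity covariance matrix. Hwang and Casella (1982) showed that for $p\ge4$, moving its center to the positive-part James–Stein estimator raises the coverage probability everywhere, provided the shrinkage constant $a>0$ does not exceed an explicit bound. We give a short proof in which no probability is differentiated. On each ray from the origin, one reflection in the squared radius carries the sample points lost by recentering to points that are gained, without decreasing probability. The proof applies whenever $p\ge3$ and $(1+2c/\sqrt a)^{p-2}\ge e^{c\sqrt a}$, a range strictly containing that of the 1982 theorem. When $c^2\le3(p-2)$, it also covers every $0<a\le p-2$.

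*Key words and phrases.* Confidence sets, coverage probability, James–Stein estimator, minimaxity, reflection.

## 1. Introduction

Shrinkage improves confidence sets as well as point estimators, but this has been harder to prove for sets. Let $X$ be $p$-variate normal with mean $\theta$ and identity covariance matrix, and fix $c>0$. The usual confidence set

$$C_X^0=\{\theta:|\theta-X|\le c\}$$

has constant coverage probability $1-\alpha=P(\chi_p^2\le c^2)$. It is classical that $C_X^0$ is minimax: no procedure with coverage at least $1-\alpha$ for all $\theta$ has a smaller maximum expected volume (see Stein, 1962, and Hwang and Casella, 1982, Section 1). Any sphere of the same radius with uniformly higher coverage is therefore minimax too.

Stein (1962) argued heuristically that such spheres exist. Brown (1966) and Joshi (1967) proved that $C_X^0$ can be dominated when $p\ge3$. The first explicit result is due to Hwang and Casella (1982), and concerns

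$$C_{\delta^+}=\{\theta:|\theta-\delta^+(X)|\le c\},\qquad \delta^+(X)=(1-a/|X|^2)^+X .$$

Their Theorem 3.1 asserts that

$$P_\theta(\theta\in C_{\delta^+})>P_\theta(\theta\in C_X^0)\tag{1.1}$$

for all $\theta$ if $p\ge4$ and $0<a\le a_0$, where $a_0$ solves

$$\left\{\frac{c+(c^2+a_0)^{1/2}}{\sqrt{a_0}}\right\}^{p-3}e^{-c\sqrt{a_0}}=1.\tag{1.2}$$

Their proof differentiates the coverage probability in $|\theta|$, by means of smoothing, integration by parts and a passage to the limit.

The simplest earlier proof known to us is that of Hwang and Casella (1984), outlined in Casella and Hwang (2012, Appendix A). It writes the coverage probability in polar coordinates, differentiates in $a$, and shows that the derivative is positive. It includes $p=3$, and Hwang and Chen (1986) extended it to other spherically symmetric distributions.

Here the two probabilities in (1.1) are compared directly. We prove (1.1) for all $\theta$ whenever $p\ge3$, $a>0$ and

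$$\left(1+\frac{2c}{\sqrt a}\right)^{p-2}e^{-c\sqrt a}\ge1.\tag{1.3}$$

For $p\ge4$ this holds for every $0<a\le a_0$.

The idea is as follows. On a ray from the origin, recentering pushes outward the interval of radii $r=|X|$ for which $\theta$ is covered. Some radii are lost at the near end and others are gained at the far end. Measured in $r^2$, the far end moves more than the near end, so a reflection in $r^2$ fits the lost radii inside the gained ones. It remains only to compare the density at a point with the density at its mirror image.

Polar coordinates and the treatment of $|\theta|\le c$ are taken from Hwang and Casella (1982), and working at a fixed $\theta$ follows their 1984 paper. The integral in (2.7) is the classical formula for the reciprocal of the logarithmic mean (see Carlson, 1972). To our knowledge the reflection is new in this problem.

Section 2 makes the comparison on a single ray, and Section 3 deduces the theorem. Section 4, which the proof does not need, compares the methods and gives two extensions.

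## 2. Comparison of coverage probabilities along a ray

Fix $\theta$ and $a>0$, and let $B$ be the closed ball of radius $c$ about $\theta$. The two events in (1.1) are $\{\delta^+(X)\in B\}$ and $\{X\in B\}$.

Write $X=r\omega$ with $r>0$ and $|\omega|=1$, and put $m=\omega'\theta$. Since $|r\omega-\theta|^2=(r-m)^2+|\theta|^2-m^2$, the conditional distribution of $r$ given $\omega$ is proportional to

$$q(r)\,r\,dr,\qquad q(r)=r^{p-2}e^{-(r-m)^2/2}.\tag{2.1}$$

Also $\delta^+(X)=(r-a/r)^+\omega$, and $r-a/r$ increases strictly from $-\infty$ to $\infty$ on $r>0$.

**LEMMA 2.1.** *If $|\theta|\le c$, then* (1.1) *holds for every $a>0$.*

**PROOF.** The ball $B$ contains the origin, so it meets each ray in an interval of radii $[0,v]$. On that ray $X\in B$ means $r\le v$, while $\delta^+(X)\in B$ means $r-a/r\le v$. The second interval strictly contains the first and has larger conditional probability. □

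Now let $|\theta|>c$, so that $0\notin B$. On a ray that meets $B$ in at most one point, both events have conditional probability zero. The remaining directions have positive probability, and each meets $B$ in a chord $[u,v]$ with

$$0<u<v\le u+2c,\qquad u+v=2m.\tag{2.2}$$

Define $U,V>0$ by

$$U-a/U=u,\qquad V-a/V=v.\tag{2.3}$$

On such a ray $X\in B$ means $r\in[u,v]$, and $\delta^+(X)\in B$ means $r\in[U,V]$. The next lemma compares these intervals.

**LEMMA 2.2.** *Let $p\ge3$ and assume* (2.1)–(2.3). *Suppose that $v\le TU$ for some $T>1$ satisfying*

$$(p-2)\frac{\log T}{T-1}\ge\frac a2.\tag{2.4}$$

*Then*

$$\int_U^Vq(r)\,r\,dr>\int_u^vq(r)\,r\,dr.$$

**PROOF.** Apart from endpoints, passing from $[u,v]$ to $[U,V]$ loses the interval $L=(u,\min\{U,v\})$ and gains the interval $G=(\max\{U,v\},V)$. For $x\in L$, define its mirror image $y>0$ by

$$x^2+y^2=U^2+v^2.\tag{2.5}$$

Squaring (2.3) gives

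$$U^2-u^2=2a-a^2/U^2<2a-a^2/V^2=V^2-v^2,$$

so $U^2+v^2-u^2<V^2$. Thus $x\mapsto y$ maps $L$ one-to-one onto a proper open subinterval of $G$. It preserves the measure $r\,dr$, so it suffices to show that $q(y)\ge q(x)$.

Since $y-x>|U-v|$, equation (2.5) gives first $xy\le Uv$ and then $x+y\le U+v$. Consequently

$$x+y-2m\le U-u=a/U,\tag{2.6}$$

and $(z+x)(z+y)\le(z+U)(z+v)\le(z+U)(z+TU)$ for $z\ge0$. The latter inequality yields

$$\frac{\log(y/x)}{y-x}=\int_0^\infty\frac{dz}{(z+x)(z+y)}\ge\int_0^\infty\frac{dz}{(z+U)(z+TU)}=\frac{\log T}{(T-1)U}.\tag{2.7}$$

By (2.6), (2.7) and (2.4),

$$\frac{\log q(y)-\log q(x)}{y-x}=(p-2)\frac{\log(y/x)}{y-x}-\frac{x+y-2m}{2}\ge\frac1U\left\{(p-2)\frac{\log T}{T-1}-\frac a2\right\}\ge0.\qquad\square$$

## 3. Minimaxity of the recentered sphere

It remains to choose $T$, and a crude choice is enough.

**THEOREM 3.1.** *Let $p\ge3$ and $c>0$, and let $a>0$ satisfy* (1.3). *Then* (1.1) *holds for every $\theta$, and hence $C_{\delta^+}$ is minimax. In particular, this is so when $p\ge4$ and $0<a\le a_0$, with $a_0$ given by* (1.2).

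**REMARK.** For $\alpha=.05$ and $p=5,10,25$, Table 3 of Hwang and Casella (1982) gives $a_0=1.21,\ 5.17,\ 17.67$. The largest values allowed by (1.3) are approximately $2.30,\ 7.18,\ 22.77$.

**PROOF.** By Lemma 2.1 we may assume $|\theta|>c$. Take $T=1+2c/\sqrt a$, for which (2.4) is equivalent to (1.3). On every chord, $u>0$ forces $U>\sqrt a$, and therefore

$$v\le u+2c<U+2c<TU.$$

By Lemma 2.2, recentering strictly increases the conditional coverage probability on every chord. Averaging over $\omega$ gives (1.1). Minimaxity follows because $C_{\delta^+}$ and $C_X^0$ have the same volume.

For the last assertion, note that

$$1<\frac{c+(c^2+a_0)^{1/2}}{\sqrt{a_0}}<1+\frac{2c}{\sqrt{a_0}}.$$

By (1.2), the left side of (1.3) therefore exceeds $1$ at $a=a_0$. It is decreasing in $a$, so (1.3) holds for all $0<a\le a_0$. □

## 4. Comments and extensions

*Comparison with differentiation in $a$.* In our notation,

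$$\frac{\partial}{\partial a}\int_U^Vq(r)\,r\,dr=\frac{q(V)}{1+a/V^2}-\frac{q(U)}{1+a/U^2},\qquad \frac{q(V)}{q(U)}=t^{p-2}e^{-a(t-1/t)/2},\tag{4.1}$$

where $t=V/U$. A proof along these lines differentiates the integral, finds the range of $t$ over all directions and all $\theta$, and studies the last function in (4.1) on that range. It does so for every shrinkage constant between $0$ and $a$. The reflection avoids these steps. It uses a single value of $a$ and never solves the quadratics (2.3). The only fact it needs about the size of a chord is that a chord is no longer than a diameter.

The two arguments also differ in reach. If $m\to\infty$ with $v-u$ fixed, the logarithm of the ratio of the two terms in the derivative is $(p-2-a)(v-u)/m+O(m^{-2})$. So the derivative is negative on distant chords as soon as $a>p-2$. By contrast, any fixed $0<a<2(p-2)$ satisfies (1.3) when $c$ is small enough. On the other hand, the earlier proofs give monotonicity of the coverage probability as a by-product (in $|\theta|$ or in $a$, for $|\theta|>c$), and ours does not.

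*The constant $a=p-2$.* For this customary choice, Hwang and Casella (1982) report numerical evidence of dominance. A better value of $T$ gives a proof when the radius is not too large.

**THEOREM 4.1.** *If $p\ge3$, $0<c^2\le3(p-2)$ and $0<a\le p-2$, then* (1.1) *holds for every $\theta$.*

**PROOF.** As before, it suffices to find a $T$ for which Lemma 2.2 applies to every chord. Write $a=\lambda^2(p-2)$ with $0<\lambda\le1$, and take $T=7/(2\lambda)$. Then $T>2$ and $2c/\sqrt a\le2\sqrt3/\lambda<T$. With $w=\sqrt a/U\in(0,1)$,

$$\frac vU\le\frac{u+2c}{U}\le1-w^2+Tw=T-(1-w)(T-1-w)\le T.$$

Condition (2.4) holds because

$$\log T\ge\log\frac72>\frac54\ge\frac\lambda2\left(\frac72-\lambda\right)=\frac{a(T-1)}{2(p-2)}.\qquad\square$$

The condition on $c$ is met whenever $p\ge7$ and $1-\alpha\le.95$. For $p=7,\dots,11$, the upper 5% points of $\chi_p^2$ are $14.07$, $15.51$, $16.92$, $18.31$ and $19.68$, each below $3(p-2)$. For $p\ge12$, use the inequality $P(\chi_p^2\ge p+2\sqrt{pz}+2z)\le e^{-z}$, $z>0$, of Laurent and Massart (2000, Lemma 1). Taking $z=3$ gives $c^2\le p+2\sqrt{3p}+6\le3(p-2)$.

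Our theorems do not cover $a=p-2$ at the 95% level for $3\le p\le6$. Nor do we claim that they contain every range of $a$ published since 1982.

*Other centers.* The conclusion of Theorem 3.1 also holds for centers of the type studied by Baranchik (1970),

$$\delta(X)=\{1-\phi(|X|)/|X|^2\}^+X,$$

where $\phi$ is continuous and nondecreasing on $(0,\infty)$, $0<\phi\le a$, $p\ge3$, and $a$ satisfies (1.3). To see this, put $s(r)=\{r-\phi(r)/r\}^+$. This function is continuous, satisfies $s(r)<r$, and tends to infinity with $r$.

If $|\theta|\le c$, then no radius is lost, and an interval is gained on every ray with $v>0$. If $|\theta|>c$, consider a chord $[u,v]$. Let $U$ be the largest solution of $s(U)=u$, and put $b=\phi(U)$. For $r\ge U$ we have $u\le s(r)\le r-b/r$. Hence $\theta$ is covered throughout the interval $[U,V]$ given by (2.3) with $b$ in place of $a$. Since $b\le a$ also satisfies (1.3), Lemma 2.2 applies as in Section 3.
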